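# A Square-Root Law for Data Sharing between Competitors

Claude

*Autonomous unpublished manuscript*

## Abstract

When two firms compete, the one with much more data keeps almost all of it to itself. We determine how much data is shared when $m$ competitors bargain in pairs, without payments or a coordinator. We allow linear Cournot markets with any pattern of substitutes and complements, as well as linear Bertrand markets with gross substitutes. Suppose that the learning error on $n$ points decays as $n^{-\beta}$. For $\beta\le 1/2$, sharing is asymptotically complete in every equilibrium of every such market if and only if dataset sizes differ by a factor $o(\sqrt m)$, after a vanishing fraction of the firms and of the data is discarded. For $\beta>1/2$, self-sustaining data poverty appears, and the sharp threshold on the size ratio falls to $m^{1/(1+2\beta)}$. In particular, sharing is asymptotically complete whenever the sizes are drawn from a distribution with a finite mean, however similar the products are. This can happen even when every industry-wide agreement that all firms would sign shares almost nothing.

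## 1 Introduction

A firm that gives training data to a rival lowers the rival's costs and may lose customers as a result. Tsoy and Konstantinov (2023) modeled this trade-off by combining an oligopoly, a learning curve $n^{-\beta}$, and a negotiation scheme. For two firms, they showed that similar products and easy tasks discourage sharing, and that unequal datasets nearly stop it. If one firm has $R$ times more data than the other, the fraction it releases under Nash bargaining decays like $R^{-(2+\beta)}$. For more firms, they considered exclusive coalitions, and their simulations with up to five firms showed the same effects of similarity and difficulty.

This leaves open the question that matters most for policy: *if an industry is left to itself, how much of its data gets shared?* An answer should cover many firms, unequal datasets, partial sharing, and products that are closer to some rivals than to others. It should also hold for all equilibria, since a firm's bargaining position in one deal depends on all its other deals.

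**Our contributions** We let every pair of firms negotiate by the two-firm rule of Tsoy and Konstantinov, and we measure the fraction of the industry's data that an average firm fails to obtain.

- We bound this fraction in terms of $m$, $\beta$, and the size ratio $R$ only. The bound holds for all equilibria and does not depend on the similarities between products (Section 4).
- For $\beta\le1/2$, we characterize exactly the dataset sizes for which the fraction vanishes in all markets. Its worst-case value is $\Theta(\min\{1,R^2/m\})$. For $\beta<1/2$ and bounded $R$, every firm obtains all but a bounded number of datasets, even when the data are heterogeneous (Section 5).
- For $\beta>1/2$, the sharp threshold is $R\asymp m^{1/(1+2\beta)}$. Polynomially many firms can be left with almost no data even if all firms start equal (Section 6).
- Almost complete sharing persists for all-or-nothing deals and for nonlinear demand (Section 7).

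The two factors identified in the duopoly therefore behave differently in a large industry. Below the thresholds, no pattern of product similarity can prevent almost complete sharing. Task difficulty determines where the threshold lies, with a phase transition at $\beta=1/2$.

## 2 Related work

**Data sharing between competitors** Our starting point is Tsoy and Konstantinov (2023), whose partial-sharing model is the case $m=2$ of ours. Werner et al. (2024) give a training algorithm that reaches the Nash bargaining solution in a duopoly. Brânzei et al. (2018) design mediators for agents who value exclusive information.

Three recent papers treat many firms. Tang et al. (2026) show that the core of a fractional data exchange is non-empty in winner-take-all markets and can be empty under logit-style demand. Colin-Mourre et al. (2026) construct a centralized contract that is Pareto-optimal and strategyproof. Yang and Kandasamy (2026) design a planner's protocol for one-for-one swaps, and observe that such swaps can leave everyone worse off. Their utilities are linear in the number of goods, so each swap benefits both sides by assumption. In our setting the terms of each deal are negotiated, returns to data diminish, and the externalities come from a market equilibrium. We know of no earlier sharp bounds on how much is shared in such a setting.

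**Collaboration networks in oligopoly** The idea that pairwise incentives can produce dense collaboration is due to Goyal and Joshi (2003) and Goyal and Moraga-González (2001). The former prove that the complete network is the unique stable one for identical Cournot firms when every link lowers costs by the same amount. This conclusion can fail with nonlinear cost reductions (Lichter et al., 2011), several markets (Billand et al., 2010), or unequal productivities (arXiv:2512.23337). Data sharing involves nonlinearity, uneven competition, and unequal firms together. We identify when an approximate form of the conclusion survives.

**Bargaining and pass-through** Our solution concept is the Nash-in-Nash equilibrium of Horn and Wolinsky (1988); see also Collard-Wexler et al. (2019). Galeotti et al. (2021) use the spectrum of cost pass-through to study taxes in linear oligopoly. We use it to count the deals that competition can obstruct.

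## 3 Data-sharing problem

We follow the three-part framework of Tsoy and Konstantinov (2023). Throughout, $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. All proofs are in Appendix A.

### 3.1 Market model

There are $m\ge2$ firms with constant expected marginal costs $c_i$. Inverse demand is $p=\alpha-Gq$, where $G$ is symmetric and positive definite. A *linear market* is one of the following.

- **Cournot competition.** Firms choose quantities, and $G$ has unit diagonal. Its other entries may have any sign.
- **Bertrand competition.** Firms choose prices, and $G^{-1}$ has equal diagonal entries and non-positive off-diagonal entries.

Tsoy and Konstantinov study the *symmetric market* $G=(1-\gamma)I+\gamma J$. Like them, we assume that no firm exits: for all cost vectors that data sharing can produce, the market outcome is given by the first-order conditions and all quantities are positive.

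**Lemma 1.** *In every linear market, profits have the form $\Pi_i=\kappa\,(A(\alpha-c))_i^2$, where $\kappa>0$, $A(\alpha-c)>0$, and $A$ is a symmetric matrix with*
$$0\prec A\preceq I,\qquad A_{ii}\ge \tfrac12 .$$
*Consequently, $\sum_i A_{ij}^2\le1$ and $\sum_{i\ne j}A_{ij}^2\le\frac14$ for every $j$.*

The entry $-A_{ij}$ measures how much a reduction in the cost of firm $j$ hurts firm $i$. By the lemma, only a few rivals can each matter much to a given firm.

### 3.2 Data impact model

Firm $i$ owns $n_i>0$ data points, which we treat as divisible. We write $n(S)=\sum_{i\in S}n_i$ and let $N$ be the total amount of data. The *spread* of a set of firms is the ratio of its largest dataset size to its smallest. A firm that trains on $y_i$ points has cost
$$c_i=a_i+b\,y_i^{-\beta},\qquad b>0,\quad \beta\in(0,1].$$
A smaller $\beta$ means a harder task. Changing the unit in which data is counted only changes $b$.

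### 3.3 Collaboration scheme

Firm $i$ gives $z_{ij}\in[0,n_i]$ of its points to firm $j$, which cannot pass them on. We set $z_{jj}=n_j$, so that $y_j=\sum_i z_{ij}$. We say that $i$ *withholds from* $j$ if $z_{ij}<n_i$.

An arrangement $z$ is an *equilibrium* if, for each pair of firms and with all other deals held fixed, $(z_{ij},z_{ji})$ solves
$$\max\ (\Pi_i-\Pi_i^0)(\Pi_j-\Pi_j^0)\quad\text{s.t.}\quad \Pi_i\ge\Pi_i^0,\ \ \Pi_j\ge\Pi_j^0. \tag{1}$$
Here $\Pi^0$ denotes the profits when $z_{ij}=z_{ji}=0$.

**Proposition 1.** *Every linear market has an equilibrium. In an equilibrium, no firm can gain by cancelling any subset of its deals.*

The *loss* of an arrangement is the fraction of all data that an average firm lacks:
$$L(z)=\frac1m\sum_j\Big(1-\frac{y_j}{N}\Big).$$
Let $L^*_\beta(\mathbf n)$ be the supremum of the loss over all linear markets and all their equilibria, for given sizes $\mathbf n=(n_1,\dots,n_m)$. Let $L^*_\beta(m,R)$ be the supremum of $L^*_\beta(\mathbf n)$ over all size vectors with spread at most $R$.

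## 4 Data sharing between many firms

Our first theorem applies to any group of firms that holds at least half of the data. The sizes of the remaining firms are unrestricted. Define
$$\ell_\beta(k,R)=\begin{cases}R^2/k, & \beta\le 1/2,\\[2pt] R^{1+2\beta}/k+\big(R^{1+\beta}/k\big)^{2/(1+2\beta)}, & \beta>1/2.\end{cases}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $S$ be a set of $k$ firms with spread at most $R$ and $n(S)\ge N/2$. In every equilibrium of every linear market,*
$$\frac1k\sum_{j\in S}\Big(1-\frac{\sum_{i\in S}z_{ij}}{n(S)}\Big)\le C\,\ell_\beta(k,R).$$
*In particular, $L^*_\beta(m,R)\le C\,\ell_\beta(m,R)$.*

**Corollary 1.** *Fix $\beta$ and let $m\to\infty$.*

1. *If the spread is bounded and $\beta<1$, then $\frac1m\sum_j y_j^{-\beta}=(1+o(1))N^{-\beta}$, uniformly over linear markets and equilibria.*
2. *If the sizes are i.i.d. with a finite mean, then $L^*_\beta(\mathbf n)\to0$ almost surely.*
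3. *Suppose that the distribution in part 2 has unbounded support, and consider symmetric Cournot markets with a fixed $\gamma\in(0,1)$. Almost surely, any arrangements that leave no firm worse off than under no sharing have $L\to1$.*

**Discussion** By part 1, the average learning error is asymptotically that of centralized training. Parts 2 and 3 show that the form of negotiation can decide between almost all sharing and almost none. The largest firm can veto a unanimous agreement. It cannot veto deals between other firms, and once those are in place it prefers to make its own.

The proof rests on a property of a single deal. If two firms have access to similar amounts of data, then $i$ withholds from $j$ only when $-A_{ij}$ is at least of order $n_j/n_i$. Lemma 1 limits the number of such pairs. The difficulty is that access to data is itself determined in equilibrium. A firm with little access gains a lot from each extra point, which makes its rivals less willing to supply it. We control this feedback by combining the spectral bound on $A$ with the fact that data-poor firms share with one another.

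## 5 Hard learning tasks

For $\beta\le1/2$, Theorem 1 leads to an exact characterization.

**Theorem 2 (square-root law).** *Let $\beta\le1/2$, and let $\mathbf n^{(m)}$ be any sequence of size vectors. Then $L^*_\beta(\mathbf n^{(m)})\to0$ if and only if there are sets of firms $S_m$ such that*
$$|S_m|/m\to1,\qquad n(S_m)/N\to1,\qquad \operatorname{spread}(S_m)=o(\sqrt m).$$
*Moreover, for all $m$ and $R$ above an absolute constant,*
$$L^*_\beta(m,R)=\Theta\big(\min\{1,R^2/m\}\big).$$

A small average loss still allows a few firms to be excluded. For $\beta<1/2$ and bounded spread, this does not happen either.

We prove this in a model that also allows heterogeneous data. A point of firm $i$ is worth $w_{ij}=w_{ji}\in[0,1]$ points to firm $j$, with $w_{jj}=1$, so that $y_j=\sum_i w_{ij}z_{ij}$. Two firms are *partners* if $w_{ij}>0$, and only partners bargain.

**Theorem 3.** *Let $\beta<1/2$. Suppose that the spread is at most $R$ and that $d\le\sum_i w_{ij}\le Rd$ for all $j$. There are constants $d_0(R,\beta)$ and $C(R)$ such that the following holds for $d\ge d_0$. In every equilibrium of every linear market, each firm receives the entire dataset of all but at most $C(R)$ of its partners. For homogeneous data, where $w\equiv1$ and $d=m$, one can take $C(R)=10R^2$.*

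**Discussion** In a duopoly with substitutes, a constant size ratio is enough to stop full sharing. Among $m$ firms, a ratio of order $\sqrt m$ is needed to block a constant fraction of the data, even in the least favorable market. For example, power-law sizes $n_i\propto i^{-s}$ satisfy the condition of Theorem 2 exactly when $s<1$.

Theorem 3 assumes no relation between $w$ and $G$. It therefore covers the case where the most useful data belongs to the closest competitors. The data exponents reported for language models, roughly $0.1$ to $0.3$ (Kaplan et al., 2020; Hoffmann et al., 2022), lie in the regime of this section.

## 6 Easy learning tasks

When $\beta>1/2$, the feedback described in Section 4 can sustain itself.

**Theorem 4.** *Fix $\beta\in(1/2,1]$.*

1. *$L^*_\beta(m,R_m)\to0$ if and only if $R_m=o\big(m^{1/(1+2\beta)}\big)$.*
2. *Let all datasets be equal and let $m$ be large. There are a linear market and an equilibrium in which $p=\Theta\big(m^{(2\beta-1)/(2\beta+1)}\big)$ firms each have at most a fraction $6p/m$ of the data.*
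3. *For every fixed $R\ge1$, $L^*_\beta(m,R)=\Theta\big(m^{-2/(1+2\beta)}\big)$.*

**Discussion** Together, Theorems 2 and 4 show that the critical spread is
$$m^{\min\{1/2,\ 1/(1+2\beta)\}}.$$
This is a sharp many-firm form of the principle that harder tasks encourage collaboration. At the parametric rate $\beta=1$, the critical spread is $m^{1/3}$, and order $m^{1/3}$ firms can be excluded even when everyone starts with the same amount of data. None of our lower bounds uses complementary goods.

## 7 Full data swaps under nonlinear demand

Finally, we drop both linear demand and Nash bargaining. Let the profits be continuously differentiable functions of the costs on the box $\prod_i[a_i+bN^{-\beta},\,a_i+bn_i^{-\beta}]$. Assume that there are numbers $\rho_{ij}\ge0$ and $\Lambda$ such that, on this box,
$$\frac{\partial\Pi_i}{\partial c_i}<0,\qquad \frac{\partial\Pi_i}{\partial c_j}\le\rho_{ij}\Big|\frac{\partial\Pi_i}{\partial c_i}\Big|\quad(j\ne i),\qquad \sum_i\sum_{j\ne i}\rho_{ij}^2\le\Lambda m. \tag{2}$$

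Each pair now either swaps its full datasets or shares nothing. A network of swaps is *saturated* if no unlinked pair would both strictly gain from a swap. Every maximal sequence of mutually profitable swaps ends in a saturated network. Every pairwise stable network in the sense of Jackson and Wolinsky (1996) is also saturated.

**Theorem 5.** *If (2) holds and the spread is at most $R$, then every saturated network has $L\le C(\Lambda,R)\,m^{-1/(3+2\beta)}$.*

**Discussion** By Lemma 1, all linear markets satisfy (2) with $\Lambda=1$. Two nonlinear examples are the following.

- Logit shares $\Pi_i=e^{-c_i}/\sum_l e^{-c_l}$, with costs in an interval of length $\tau$, allow $\rho_{ij}=e^\tau/(m-1)$.
- Cournot competition with unit-elastic demand and $m\ge3$ active firms has $\Pi_i\propto\big(1-(m-1)c_i/\sum_l c_l\big)^2$, which allows $\rho_{ij}=1/(m-2)$.

Tsoy and Konstantinov (2023, Appendix C.2) show that in the second market the larger duopolist never agrees to a swap. Many firms in the same market share almost everything.

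## 8 Conclusion

We determined when pairwise bargaining leads competitors to pool almost all of their data in every linear market. The answer depends on the number of firms, the inequality of their datasets, and the learning exponent. Below our thresholds, rivalry in the product market cannot by itself explain a substantial lack of sharing.

**Limitations and future work** The results are asymptotic, and the constants in our proofs are large. For $\beta>1/2$, we show that Theorem 1 is tight at bounded spread and at the threshold, but we do not determine the rate in between. The no-exit assumption requires $b$ to be small relative to margins, of order $1/m$ in symmetric markets, although none of our bounds depends on $b$.

We also take dataset sizes as public and fixed, and each pair treats the other deals as given. Exclusive contracts, threats of retaliation, and costly data collection may change the conclusions.

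---

# Supplementary Material

- Sections A.1–A.3 treat the market, a single deal, and existence.
- Sections A.4–A.5 prove the results of Section 4.
- Section A.6 constructs the markets used in the lower bounds.
- Sections A.7–A.10 prove Theorems 2–5.

## A Proofs

### A.1 Proof of Lemma 1

Under Cournot competition, the first-order conditions are $p_i-c_i=q_i$. Hence $q=A(\alpha-c)$ with $A=(I+G)^{-1}$, and $\Pi_i=q_i^2$. Clearly $0\prec A\preceq I$. The Cauchy–Schwarz inequality gives $A_{ii}(A^{-1})_{ii}\ge1$, so $A_{ii}\ge1/2$.

Under Bertrand competition, write $G^{-1}=\zeta H$, where $H$ has unit diagonal. The first-order conditions are $q=\zeta(p-c)$. Hence $q=\zeta(I+H^{-1})^{-1}(\alpha-c)$ and $\Pi_i=q_i^2/\zeta$.

The matrix $I-H$ is entrywise non-negative, and its largest eigenvalue is below 1. By the Perron–Frobenius theorem, its spectral radius is below 1, so the spectrum of $H$ lies in $(0,2)$. Put $A=\frac32(I+H^{-1})^{-1}$. Since $\lambda/2\le\frac{3\lambda}{2(1+\lambda)}\le1$ on $(0,2)$, we have $H/2\preceq A\preceq I$.

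In both cases $A^2\preceq A$. Therefore $\sum_iA_{ij}^2\le A_{jj}\le1$ and $\sum_{i\neq j}A_{ij}^2\le A_{jj}-A_{jj}^2\le1/4$. ∎

### A.2 Analysis of a single deal

We include the weights of Section 5; everywhere except in Theorem 3 they equal 1. Fix all deals except the one between partners $i$ and $j$. Let $y_i^0$ and $y_i$ be the data of firm $i$ without and with this deal, and put $g_i=(y_i^0)^{-\beta}-y_i^{-\beta}$. Use the same notation for $j$. By convexity,
$$\beta w_{ij}z_{ji}\,y_i^{-1-\beta}\le g_i\le\beta w_{ij}z_{ji}\,(y_i^0)^{-1-\beta}. \tag{3}$$

**Lemma 2.** *Problem (1) has a unique solution, which depends continuously on the other deals. At this solution:*

*(a) $g_i>-A_{ij}g_j$.*

*(b) If $i$ withholds from $j$, then $z_{ji}=n_j$, $A_{ij}<0$, and*
$$|A_{ij}|\,z_{ij}\ge\frac{n_j}{6}\Big(\frac{y_j^0}{y_i}\Big)^{1+\beta}. \tag{4}$$

*Proof.* Deals correspond bijectively to points $(g_i,g_j)$ of a rectangle with a corner at the origin. Let $\xi_i>0$ be the value of $(A(\alpha-c))_i$ without the deal. The deal changes it by
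$$\Delta_i=b(A_{ii}g_i+A_{ij}g_j).$$
Thus $\Pi_i-\Pi_i^0=\kappa\Delta_i(2\xi_i+\Delta_i)$, which has the sign of $\Delta_i$.

Since $A_{ij}^2<A_{ii}A_{jj}$, a small positive multiple of $(A_{ii}^{-1/2},A_{jj}^{-1/2})$ makes both $\Delta_i$ and $\Delta_j$ positive. So both are positive at any solution. As $A_{ii}\le1$, this proves (a).

On the convex set where both are positive, the logarithm of the objective equals a constant plus
$$\sum_{l\in\{i,j\}}\big[\log\Delta_l+\log(2\xi_l+\Delta_l)\big].$$
This function is strictly concave in $\Delta$, and $\Delta$ is an invertible linear function of $g$. The solution is therefore unique. It is also the unique maximizer of the continuous function $(\Pi_i-\Pi_i^0)^+(\Pi_j-\Pi_j^0)^+$ on $[0,n_i]\times[0,n_j]$. Berge's maximum theorem gives continuity.

Suppose that $z_{ij}<n_i$. If also $z_{ji}<n_j$, scaling $g$ up slightly would increase both $\Delta_i$ and $\Delta_j$. Hence $z_{ji}=n_j$. Because $g_j$ can be increased, the derivative of the log-objective in $g_j$ is non-positive:
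$$\frac{\eta_iA_{ij}}{\Delta_i}+\frac{\eta_jA_{jj}}{\Delta_j}\le0,\qquad \eta_l=1+\frac{\Delta_l}{2\xi_l+\Delta_l}\in(1,2).$$
It follows that $A_{ij}<0$ and
$$A_{jj}\Delta_i\le2|A_{ij}|\Delta_j\le2b|A_{ij}|A_{jj}g_j.$$
Substituting $\Delta_i$ gives $A_{ii}g_i\le3|A_{ij}|g_j$, so $g_i\le6|A_{ij}|g_j$. Now apply the lower bound in (3) to $g_i$ and the upper bound to $g_j$. The factor $\beta w_{ij}$ cancels, and (4) follows. ∎

The next lemma is a weighted form of the usual degree count in a tournament.

**Lemma 3.** *Consider an equilibrium with homogeneous data, a set of firms $S$, and $T>0$. The set $U=\{j\in S:\sum_{i\in S}z_{ij}\le T\}$ satisfies $n(U)\le2T$.*

*Proof.* By Lemma 2(b), one side of every pair gives all its data. Hence $n_jz_{ij}+n_iz_{ji}\ge n_in_j$ for all $i$ and $j$, including $i=j$. Therefore
$$T\,n(U)\ge\sum_{i,j\in U}n_jz_{ij}\ge n(U)^2/2.\qquad∎$$

### A.3 Proof of Proposition 1

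Let $\Phi(z)$ be the arrangement in which every pair plays its solution of (1) against the other deals in $z$. By Lemma 2, $\Phi$ is a continuous map of a compact box into itself. Brouwer's theorem gives a fixed point, which is an equilibrium.

Suppose that firm $i$ cancels a set of deals. The cost of each affected partner rises exactly as if only its own deal were cancelled. The function $t\mapsto(y_i-t)^{-\beta}-y_i^{-\beta}$ is convex and vanishes at 0, so it is superadditive. Thus the cost of $i$ rises by at least the sum of the separate increases. Consequently, $(A(\alpha-c))_i$ falls by at least the sum of the corresponding values $\Delta_i$, all of which are positive. ∎

### A.4 Proof of Theorem 1

Choose the unit of data so that $1\le n_i\le R$ on $S$, and let $M=n(S)\in[k,kR]$. Since $\ell_\beta(k,R)\ge R^2/k$, we may assume that $k\ge4R^2$. In particular, $M\ge4R^2$ and $R\le M/4$. All indices below range over $S$, and all implied constants are absolute. Define
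$$x_j=\sum_iz_{ij},\qquad u_j=\frac{x_j}{M},\qquad \nu_j=\sum_in_iA_{ij}^2,\qquad t_j=\sum_in_iA_{ij}.$$
We must show that $\sum_j(1-u_j)=O(k\,\ell_\beta(k,R))$. Lemmas 1 and 3 give
$$\nu_j\le R,\qquad\sum_j\nu_j\le M,\qquad\sum_jt_j^2\le\sum_in_i^2\le RM,\qquad \#\{j:x_j\le T\}\le2T. \tag{5}$$

Let $W_j$ be the set of firms $i\in S$ that withhold from $j$ and have $z_{ij}\le x_j/2$. At most one firm has $z_{ij}>x_j/2$, so
$$M-x_j\le n(W_j)+R. \tag{6}$$
For $i\in W_j$, we have $y_j^0\ge x_j/2$ and $y_i\le N\le2M$. Inequality (4) then gives
$$|A_{ij}|\,z_{ij}\ge u_j^{1+\beta}/96. \tag{7}$$

**Firms with $u_j\ge1/2$.** By (7), $|A_{ij}|\ge1/(384R)$ for $i\in W_j$. Hence $n(W_j)\le(384R)^2\nu_j$. By (5) and (6), these firms contribute at most
$$(384R)^2+kR/M=O(R^2)$$
to $\sum_j(1-u_j)$.

**Firms with $u_j<1/2$.** It suffices to count these firms. By (6), $n(W_j)\ge M/4$. Using (7), the Cauchy–Schwarz inequality, and $\sum_in_iz_{ij}\le Rx_j$, we get
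$$\sum_{i\in W_j}n_i|A_{ij}|\ge\frac{u_j^{1+\beta}}{96}\sum_{i\in W_j}\frac{n_i}{z_{ij}}\ge\frac{u_j^{1+\beta}}{96}\cdot\frac{n(W_j)^2}{Rx_j}\ge\frac{Mu_j^\beta}{1536R}.$$

Every firm that withholds from $j$ contributes a negative term to $t_j$. The other firms, including $j$ itself, own at most $x_j$ points in total. By Cauchy–Schwarz, they contribute at most $\sqrt{x_j\nu_j}$. Thus
$$t_j\le\sqrt{x_j\nu_j}-\frac{Mu_j^\beta}{1536R}.$$
With $\sigma=3072^{-2}$, at least one of the following must hold:
$$\text{(I)}\quad t_j^2\ge\frac{\sigma M^2u_j^{2\beta}}{R^2},\qquad\qquad\text{(II)}\quad \nu_j\ge\frac{\sigma Mu_j^{2\beta-1}}{R^2}.$$

**Counting firms of type (I).** Put $T=(R^3M^{2\beta-1})^{1/(1+2\beta)}$. At most $2T$ firms have $x_j\le T$. Every other firm of type (I) has $t_j^2\ge\sigma M^{2-2\beta}T^{2\beta}/R^2$. By (5), their number is at most
$$\frac{R^3M^{2\beta-1}}{\sigma T^{2\beta}}=\frac T\sigma.$$
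So there are $O(T)$ firms of type (I).

- If $\beta\le1/2$, then $M\ge R^2$ gives $T\le R^{(1+4\beta)/(1+2\beta)}\le R^2$.
- If $\beta>1/2$, then $M\le kR$ gives $T\le k\,(R^{1+\beta}/k)^{2/(1+2\beta)}$.

**Counting firms of type (II).** If $\beta\le1/2$, each such firm has $\nu_j\ge\sigma M/R^2$. By (5), there are at most $R^2/\sigma$ of them.

Let $\beta>1/2$. Firms of type (II) with $u_j\ge1/R$ have $\nu_j\ge\sigma M/R^{1+2\beta}$, so there are at most $R^{1+2\beta}/\sigma$ of them. For those with $u_j<1/R$, inequality (II) and $\nu_j\le R$ give
$$x_j=Mu_j^{2\beta-1}\cdot u_j^{2-2\beta}\le\frac{R^3}{\sigma}\,R^{-(2-2\beta)}=\frac{R^{1+2\beta}}{\sigma}.$$
By (5), there are at most $2R^{1+2\beta}/\sigma$ of these.

Adding all contributions proves the theorem. ∎

We will use the following consequence. For any set $S$ as in the theorem,
$$L\le\Big(1-\frac{|S|}m\Big)+\Big(1-\frac{n(S)}N\Big)+C\,\ell_\beta(|S|,R). \tag{8}$$

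### A.5 Proof of Corollary 1

**Part 1.** Normalize $\min_in_i=1$. The number $p$ of firms with $y_j<N/2$ is at most $2mL=o(m)$. By Lemma 3, the $l$-th smallest value of $y_j$ is at least $l/2$. The total error of these $p$ firms is therefore at most
$$\sum_{l\le p}(l/2)^{-\beta}=O(p^{1-\beta})=o(mN^{-\beta}).$$
Every other firm satisfies $0\le(N/y_j)^\beta-1\le2(1-y_j/N)$. These terms sum to at most $2mL=o(m)$.

**Part 2.** Fix a large integer $t$ and apply (8) to $S=\{i:1/t\le n_i\le t\}$. The last term tends to zero. By the strong law of large numbers, the first two terms converge almost surely to limits that vanish as $t\to\infty$.

**Part 3.** Here $A=(I-\theta J)/(2-\gamma)$, where $\theta=\gamma/(2+\gamma(m-1))\ge\gamma/(2m)$. If the largest firm is no worse off than under no sharing, then
$$\frac1m\sum_j\big(n_j^{-\beta}-y_j^{-\beta}\big)\le\frac{2}{\gamma}\Big(\max_in_i\Big)^{-\beta}.$$
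The right-hand side tends to zero almost surely. For fixed $t$, it follows that only $o(m)$ firms have both $n_j\le t$ and $y_j\ge2t$. Since $N\to\infty$, we get $\liminf L\ge\Pr(n_1\le t)$. Now let $t\to\infty$. ∎

### A.6 Markets for the lower bounds

All our examples are Cournot markets. Given $G$, we take $\alpha=a+(I+G)\mathbf 1$ and $b$ small. All quantities are then close to 1, so no firm exits.

Let $K$ and $P$ be disjoint sets of firms, and let $B$ be a $K\times P$ matrix with $BB^\top B=B$. Let $E$ be the symmetric $m\times m$ matrix with blocks $B$ and $B^\top$ and zeros elsewhere. Then $E^3=E$, so the eigenvalues of $E$ lie in $\{-1,0,1\}$. The entries of $E$ and $E^2$ are at most 1 in absolute value, and $E^2$ vanishes on $K\times P$. Define
$$G=\tfrac12J+\tfrac12I+\tfrac14E. \tag{9}$$
This matrix is positive definite, has unit diagonal, and has off-diagonal entries in $[1/4,3/4]$. Checking the three eigenvalues of $E$ shows that
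$$A_0:=\big(\tfrac32I+\tfrac14E\big)^{-1}=\tfrac23I-\tfrac4{35}E+\tfrac2{105}E^2,\qquad \tfrac47I\preceq A_0\preceq\tfrac45I.$$
By the Sherman–Morrison formula,
$$A=A_0-\frac{\omega\omega^\top}{2+\mathbf 1^\top\omega},\qquad\omega=A_0\mathbf 1. \tag{10}$$

### A.7 Proof of Theorem 2

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $R_0,\sigma>0$ with the following property. Let $m,R\ge R_0$. Suppose that sets $K$ and $P$ satisfy $n(K)\ge\varepsilon N$, $|P|\ge\varepsilon m$, and $n_i\ge Rn_j$ for all $i\in K$, $j\in P$. Then there is a market of the form (9) in which every equilibrium has $L\ge\sigma\min\{1,R^2/m\}$.*

*Proof.* Replace $R$ by $\min\{R,\sqrt m\}$, which is still as large as we wish. Put $\eta=\varepsilon^2/5$ and $\theta=(\eta^2/1280)^2$. If $|K|>|P|/4$, keep only the $\lfloor|P|/4\rfloor\ge\varepsilon m/5$ largest firms of $K$. In either case, $|K|\le|P|/4$ and $n(K)\ge\eta N$.

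Let $v$ be the largest power of two not exceeding $\theta R^2$. Then $2\le v\le\theta m\le|P|$. Choose $\lfloor|P|/v\rfloor$ disjoint blocks of size $v$ in $P$. On each block, the non-constant rows of a Sylvester–Hadamard matrix give $v-1$ orthonormal vectors with zero sum and entries $\pm v^{-1/2}$. This yields at least $|P|/4$ vectors. Use distinct ones as the rows of $B$. Then $BB^\top=I$ and $B\mathbf 1=0$.

In (10), we have $\omega_i=24/35$ for $i\in K$. Also $|\omega_j|\le\frac45\sqrt m$ for all $j$, and $\mathbf 1^\top\omega\ge\frac47m$. The rank-one term on $K\times P$ is therefore at most $m^{-1/2}\le v^{-1/2}/70$ in absolute value. Hence
$$A_{ij}\le-\frac{1}{10\sqrt v}\quad\text{whenever }B_{ij}>0.$$
Each $i\in K$ has $v/2$ such firms $j$.

Fix an equilibrium and let $K'=\{i\in K:y_i>\eta N/4\}$. By Lemma 3, $n(K')\ge\eta N/2$. Take $i\in K'$ and $j$ with $B_{ij}>0$. Since $n_j\le N/R\le\eta N/8$, we have $y_i^0\ge\eta N/8$. By (3),
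$$g_i\le\beta n_j(\eta N/8)^{-1-\beta},\qquad g_j\ge\beta z_{ij}N^{-1-\beta}.$$
Lemma 2(a) now gives
$$z_{ij}\le640\,\eta^{-2}\sqrt v\,n_j\le Rn_j/2\le n_i/2.$$
Therefore
$$L\ge\frac1{mN}\sum_{i\in K'}\frac v2\cdot\frac{n_i}2\ge\frac{\eta v}{8m}\ge\frac{\eta\theta R^2}{16m}.\qquad∎$$

We now prove the theorem. Sufficiency follows from (8).

For necessity, assume that $L^*_\beta(\mathbf n^{(m)})\to0$, and fix $\varepsilon\in(0,1/4)$. Let $s$ be the smallest dataset size with $\#\{j:n_j\le s\}\ge\varepsilon m$. Let $t$ be the largest dataset size with $n(\{i:n_i\ge t\})\ge\varepsilon N$. Lemma 4 forces $t/s=o(\sqrt m)$.

Fewer than $\varepsilon m$ firms have size below $s$. As they are the smallest firms, they hold at most $\varepsilon N$ points. The firms of size above $t$ hold less than $\varepsilon N$ points. As they are the largest firms, there are at most $\varepsilon m$ of them. Thus $\{i:s\le n_i\le t\}$ has spread $o(\sqrt m)$ and omits at most a fraction $2\varepsilon$ of the firms and of the data. Letting $\varepsilon$ tend to zero slowly enough with $m$ gives the sets $S_m$.

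The upper bound on $L^*_\beta(m,R)$ follows from Theorem 1 and $L\le1$. For the lower bound, give $R$ points to each of $\lceil m/2\rceil$ firms and one point to each of the others. Then apply Lemma 4 with $\varepsilon=1/3$. ∎

### A.8 Proof of Theorem 3

Normalize $\min_in_i=1$, so that $1\le y_i\le R^2d$ for all $i$. Fix a firm $j$, and let $W$ be the set of partners that withhold from it. In each deal of $j$, we have $y_j\le y_j^0+R\le2Ry_j^0$. So (4) gives
$$|A_{ij}|\,z_{ij}\ge\sigma\,(y_j/d)^{1+\beta}\quad(i\in W),\qquad\sigma=\frac1{24R^6}. \tag{11}$$
Since $\sum_iA_{ij}^2\le1$, it follows that $\sum_{i\in W}z_{ij}^{-2}\le\sigma^{-2}(d/y_j)^{2+2\beta}$. By Hölder's inequality and $w_{ij}\le1$,
$$\Big(\sum_{i\in W}w_{ij}\Big)^3\le\Big(\sum_{i\in W}w_{ij}z_{ij}\Big)^2\sum_{i\in W}\frac{w_{ij}}{z_{ij}^2}\le\sigma^{-2}d^{2+2\beta}y_j^{-2\beta}\le\sigma^{-2}d^{2+2\beta}.$$

As $2+2\beta<3$, we have $\sum_{i\in W}w_{ij}\le d/2$ once $d$ is large in terms of $R$ and $\beta$. Firm $j$ holds its own data and the full data of all other partners, so $y_j\ge d/2$. Now (11) gives $|A_{ij}|\ge\sigma/(4R)$ on $W$. Hence $|W|\le(4R/\sigma)^2$.

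For homogeneous data, this bound implies $y_j^0\ge N-O_R(1)$ in every deal. Then (4) gives $|A_{ij}|\ge(1-o(1))/(6R)$ on $W$. Since $\sum_{i\ne j}A_{ij}^2\le1/4$, we obtain $|W|\le(9+o(1))R^2$. This is at most $10R^2$ for large $m$. ∎

### A.9 Proof of Theorem 4

We first give a condition under which data poverty sustains itself.

**Lemma 5.** *Suppose that a set $K$ of $k$ firms have $R$ points each and all other firms have one point each. Let $u\in(0,1]$, and let $P$ be a set of firms outside $K$. Assume that:*

1. *$m-k\le ukR$ and $(k-1)R\ge N/2$;*
2. *$|A_{ii'}|<1/24$ for distinct $i,i'\in K$;*
3. *each $j\in P$ has $A_{ij}\le-36u^\beta/R$ for all but at most $uk$ firms $i\in K$.*

*Then there is an equilibrium with $y_j\le3uN$ for all $j\in P$.*

*Proof.* Call $(i,j)\in K\times P$ *hostile* if $A_{ij}\le-36u^\beta/R$. Let $Z$ be the box of arrangements in which the firms of $K$ share fully with each other and $z_{ij}\le uR$ for every hostile pair.

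In $Z$, a firm $j\in P$ has at most $ukR$ points from each of three sources: firms outside $K$, hostile firms, and the remaining firms of $K$. So $y_j\le3uN$ throughout $Z$. By Brouwer's theorem, it suffices to show that the map $\Phi$ of Section A.3 sends $Z$ into itself.

Consider a pair inside $K$. Without their deal, both firms have at least $(k-1)R\ge N/2$ points. If one of them withheld in the new deal, (4) would give $|A_{ii'}|\ge1/24$. So they share fully.

Consider a hostile pair, and suppose that its new deal has $z_{ij}>uR$. We have $y_i^0\ge N/2$ and $y_j^0+uR\le3uN$. Therefore
$$g_i\le\beta(N/2)^{-1-\beta},\qquad g_j\ge(y_j^0)^{-\beta}-(y_j^0+uR)^{-\beta}\ge\beta uR\,(3uN)^{-1-\beta}.$$
Lemma 2(a) gives $|A_{ij}|<6^{1+\beta}u^\beta/R\le36u^\beta/R$, a contradiction. ∎

**Part 1.** Sufficiency follows from Theorem 1. Since $L^*_\beta(m,R)$ is non-decreasing in $R$, it remains to show that it stays bounded away from zero for $R=\varepsilon m^{1/(1+2\beta)}$, with any fixed $\varepsilon>0$. As $\beta>1/2$, we can choose $\delta\in(0,1/8)$ such that
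$$468\,(8\delta)^{\beta-1/2}\le\varepsilon^{\beta+1/2}. \tag{12}$$

*Sizes.* Let $m$ be large. Choose a power of two $Q$ such that $u=1/Q$ lies in $[4\delta/R,\,8\delta/R)$. Then $u\to0$ and $Q=o(\sqrt m)$. Let $k$ be the smallest multiple of $Q$ with $k\ge(1-2\delta)m$. Give $R$ points to each firm in a set $K$ of size $k$, and one point to each of the others. Condition 1 of Lemma 5 holds, because $m-k\le2\delta m\le4\delta k\le ukR$ and $N\le(1+u)kR$.

*Market.* We use the finite-field construction of generalized Hadamard matrices (Drake, 1979). Let $D$ be the power of two with $D\le k/Q<2D$, so that $D\ge Q$ for large $m$. Let $\mathbb F$ be the field with $D$ elements. Let $\phi$ be an $\mathbb F_2$-linear map from $\mathbb F$ onto a vector space $V$ with $Q$ elements.

Split $K$ into groups of size $Q$. Label the groups by elements $x\in\mathbb F$, using each label $\mu_x\in\{1,2\}$ times. Outside $K$, form a set $P$ consisting of $\lceil\delta m/Q\rceil$ groups of size $Q$, with distinct labels $x'\in\mathbb F$. This is possible for large $m$, since $m-k\ge2\delta m-Q$ and $D>m/(4Q)$. Index the members of every group by $V$, and set
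$$B_{(x,s),(x',s')}=\frac{u-\mathbb 1[\phi(xx')=s+s']}{\sqrt{\mu_xD}}.$$

All row sums and column sums of $B$ vanish. The inner product of columns $(x',s')$ and $(x'',s'')$ equals
$$\frac1D\sum_{x\in\mathbb F}\Big(\mathbb 1\big[\phi(x(x'+x''))=s'+s''\big]-u\Big).$$
For $x'\ne x''$, this is zero, because $\phi(x(x'+x''))$ is equidistributed on $V$. For $x'=x''$, it equals $\mathbb 1[s'=s'']-u$. So $B^\top B$ is an orthogonal projection, and $BB^\top B=B$.

Take the market (9). Since $E\mathbf 1=0$, formula (10) becomes
$$A=A_0-\frac{2}{3(m+3)}J.$$

*Remaining conditions.* For distinct $i,i'\in K$ and large $m$,
$$|A_{ii'}|\le\frac2{105}+\frac2{3(m+3)}<\frac1{24}.$$
Each column of $B$ has exactly $uk$ negative entries, one per group. Its other entries are at least $u/\sqrt{2D}\ge\sqrt{u/(2m)}$. For these entries,
$$A_{ij}\le-\frac4{35}\sqrt{\frac{u}{2m}}\le-\frac1{13}\sqrt{\frac um}.$$
Condition 3 therefore holds if $R\ge468\sqrt m\,u^{\beta-1/2}$. This follows from $u<8\delta/R$, the identity $R^{\beta+1/2}=\varepsilon^{\beta+1/2}\sqrt m$, and (12).

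Lemma 5 gives an equilibrium with $L\ge\delta(1-3u)$, and this bound tends to $\delta>0$.

**Part 2.** Give every firm one point, and put
$$p=\Big\lfloor\frac{(m/2)^{(2\beta-1)/(2\beta+1)}}{270}\Big\rfloor,\qquad k=m-p,\qquad u=\frac pk.$$
Split the firms into sets $K$ and $P$ of sizes $k$ and $p$. Let all entries of $B$ equal $(pk)^{-1/2}$, define $E$ as in Section A.6, and take $G=I+E/2$. This matrix is positive definite and entrywise non-negative, and it has unit diagonal. Since $E^3=E$,
$$A=\tfrac12I-\tfrac2{15}E+\tfrac1{30}E^2.$$
Thus $A_{ii'}=1/(30k)$ for distinct $i,i'\in K$, and $A_{ij}=-2/(15\sqrt{pk})$ on $K\times P$.

Conditions 1 and 2 of Lemma 5 hold with $R=1$ for large $m$. Condition 3 reduces to $270\,p^{\beta+1/2}\le k^{\beta-1/2}$, which follows from the choice of $p$ and $k\ge m/2$. So there is an equilibrium in which every $j\in P$ has $y_j/N\le3u\le6p/m$.

**Part 3.** The equilibrium of part 2 has
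$$L\ge\frac pm\Big(1-\frac{6p}m\Big)=\Omega\big(m^{-2/(1+2\beta)}\big).$$
Theorem 1 gives the matching upper bound, because $2/(1+2\beta)<1$. ∎

### A.10 Proof of Theorem 5

Normalize $\min_in_i=1$. Implied constants depend only on $\Lambda$ and $R$.

Consider an unlinked pair, and let $bh_i$ and $bh_j$ be the cost reductions that a swap would bring. If $h_i>\rho_{ij}h_j$, then (2) shows that $\Pi_i$ strictly increases along the segment from the old cost vector to the new one. By saturation, we can therefore order the pair so that $h_i\le\rho_{ij}h_j$. Convexity gives $h_i\ge\beta(2Ry_i)^{-1-\beta}$ and $h_j\le\beta Ry_j^{-1-\beta}$. Hence
$$\rho_{ij}\ge\frac1{4R^3}\Big(\frac{y_j}{y_i}\Big)^{1+\beta}.$$
By (2), for every $\lambda\ge1$,
$$\#\{\text{unlinked pairs with }\lambda^{-1}\le y_i/y_j\le\lambda\}=O\big(m\lambda^{2+2\beta}\big). \tag{13}$$

Suppose that $k$ firms have $y_j\in[t,2t)$. Each has fewer than $2t-1$ links, so at least $k(k-2t)/2$ pairs among them are unlinked. By (13) with $\lambda=2$, we get $k\le2t+O(\sqrt m)$.

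Put $T=m^{(2+2\beta)/(3+2\beta)}\ge m^{2/3}$. Summing the last bound over $t=1,2,4,\dots$ up to $T$ shows that $O(T+\sqrt m\log m)=O(T)$ firms have $y_j\le T$. These firms belong to $O(mT)$ pairs.

Among the remaining firms, (13) with $\lambda=Rm/T$ bounds the number of unlinked pairs by $O\big(m(m/T)^{2+2\beta}\big)=O(mT)$.

Each unlinked pair adds at most $2R/(mN)\le2R/m^2$ to the loss. Therefore $L=O(T/m)=O\big(m^{-1/(3+2\beta)}\big)$. ∎
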